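\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{How Far Below Two Measurements per Non-Zero Element Can Node-Based Verification Go?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The node-based SBB (or LM2) algorithm recovers a sparse signal by verifying its elements successively. Its equal-check rule spends two measurements on a non-zero element, while its degree-one rule can sometimes manage with one. We determine how much the latter rule can save when the sensing graph is designed for that purpose. Let $r^*(\alpha)$ be the smallest oversampling ratio at which density evolution succeeds for signals of density $\alpha$, over all locally tree-like sensing graphs, and let $L=\ln(1/\alpha)$. We prove that for all small $\alpha$,
\[
L^{-9}e^{-\sqrt{2L}}\le 2-r^*(\alpha)\le L^{2}e^{-\sqrt{2L}}.
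\]
The best possible saving is thus larger than every positive power of $\alpha$ and smaller than every power of $1/L$. The converse covers regular, irregular, multi-edge-type and spatially coupled ensembles at once, with no restriction on the degrees. The matching construction exploits the non-extrinsic nature of node-based processing, which lets a check node clear zero elements before it can help non-zero ones.
\end{abstract}

\section{Introduction}
In noiseless compressed sensing, a signal of length $n$ with about $k=\alpha n$ non-zero elements is recovered from $m$ linear measurements. The cost of a scheme is its \emph{oversampling ratio} $r_o=m/k$. Without a constraint on complexity, any $r_o>1$ is enough~\cite{WV}. Verification-based (VB) algorithms~\cite{LM,SBB} give up some of this efficiency in return for linear running time on a sparse sensing graph.

Eftekhari, Heidarzadeh, Banihashemi and Lambadaris~\cite{EHBL} developed density evolution for the node-based (NB) versions of these algorithms. The lowest ratio that they report is about $1.94$, for the SBB algorithm on $(3,6)$ graphs at $\alpha=0.2574$. It is notable that this number is below two. SBB locates a non-zero element by finding two equal check nodes, and both are used up in the process. Any saving must come from elements that are verified by a check node of degree one before a second check becomes available. This requires the surrounding zero elements to be cleared first, and a sparse signal has $1/\alpha$ of them for each non-zero element.

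In this paper, we ask how large the saving can be when the graph is chosen freely. We show that it is $\exp(-\sqrt{2\ln(1/\alpha)})$ measurements per non-zero element, up to a factor polynomial in $\ln(1/\alpha)$. The statement is made in the asymptotic framework of~\cite{EHBL}: graphs are locally tree-like, and $n$ tends to infinity before the number of iterations does.

\section{Previous Works and Motivation}
The algorithm is due to Luby and Mitzenmacher~\cite{LM} in coding and to Sarvotham, Baron and Baraniuk~\cite{SBB} in compressed sensing. Zhang and Pfister~\cite{ZP1} showed that its NB form is stronger than its message-based form. They also proved that the message-based form works with $r_o=3$ on regular graphs as $\alpha\to0$~\cite{ZP2}. Thresholds have been improved numerically by irregular graphs for the NB form~\cite{EBL}, and by spatial coupling for the message-based form~\cite{KP}. These works evaluate or optimize particular ensembles. They do not give a limit for all graphs.

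Spending two measurements per element is a familiar idea. The two-match rule was studied for Raptor codes by Karp, Luby and Shokrollahi~\cite{KLS}. A peeling decoder with two measurements per bin attains every $r_o>2$~\cite{LYPPR}. Our subject is the gap below two, whose order, to our knowledge, has not been determined before.

The size of the gap has a simple explanation. Suppose that a check node has on average $r$ unverified non-zero neighbors besides $v$. If $v$ is non-zero, the check helps $v$ only when none of them is left, which has probability about $e^{-r}$. If $v$ is zero, NB processing can also clear $v$ when one is left, which has probability about $re^{-r}$. Checks with large $r$ therefore clear zeros up to $r$ times faster than they help non-zeros.

Such checks are rarely effective, so each variable needs about $e^{r}$ of them. This is affordable only once the unverified fraction of its non-zero peers has dropped to $e^{-r}$. By the time this fraction is $e^{-\mu}$, the uncleared fraction of zeros can thus be as low as $\exp(-\int_0^\mu r\,dr)=e^{-\mu^2/2}$. The degree-one rule takes over when this reaches $\alpha$, that is, at $\mu=\sqrt{2\ln(1/\alpha)}$. Sections~\ref{sec:converse} and~\ref{sec:design} turn this picture into a converse and a construction.

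The construction uses two published tools: capacity-achieving erasure codes~\cite{LMSS} and threshold saturation for coupled scalar recursions~\cite{YJNP}. Its final count of check nodes is an area calculation in the spirit of~\cite{MMU}.

\section{Background}
\subsection{Sensing Graphs and Inputs}
A sensing graph is bipartite, with $n$ variable nodes and $m$ check nodes, and $N(\cdot)$ denotes a neighborhood. Each variable belongs to the support $S$ independently with probability $\alpha$. The non-zero values are independent and continuously distributed, so false verification has probability zero. We write
\[
k=\alpha n,\qquad L=\ln(1/\alpha),\qquad \Lambda=\sqrt{2L}.
\]
Throughout, $\alpha$ is below a sufficiently small absolute constant. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\alpha\to0$ and are uniform over graphs.

A sequence of possibly random graphs is \emph{locally tree-like} if, for every fixed depth, the expected fraction of variable nodes whose neighborhood of that depth contains a cycle tends to zero.

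\subsection{Verification Rules and the Optimal Ratio}
Call a check $c$ \emph{pure} for its neighbor $v$ if all non-zero neighbors of $c$ other than $v$ are verified. Where the graph has no short cycles, the rules of SBB take the following form~\cite{EHBL}.
\begin{itemize}
\item Zero Check Node (ZCN): if all non-zero neighbors of a check are verified, then all its neighbors are verified.
\item Degree One Check Node (DOCN): if a check has a single unverified neighbor, that neighbor is verified.
\item Equal Check Nodes (ECN): a non-zero variable with two pure checks is verified.
\end{itemize}
Let $\alpha_n^{(\ell)}$ be the expected fraction of variables that are non-zero and unverified after $\ell$ parallel iterations. A sequence of graphs is \emph{successful} if
\[
\lim_{\ell\to\infty}\limsup_{n\to\infty}\alpha_n^{(\ell)}=0.
\]
We define $r^*(\alpha)$ as the infimum of $\lim m/k$ over successful locally tree-like sequences.

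\begin{theorem}\label{thm:main}
For all sufficiently small $\alpha$,
\[
L^{-9}e^{-\sqrt{2L}}\le 2-r^*(\alpha)\le L^{2}e^{-\sqrt{2L}}.
\]
\end{theorem}

The two inequalities follow from Theorems~\ref{thm:design} and~\ref{thm:converse}, respectively.

\section{Message-Passing Description of SBB}
We reorganize the state description of~\cite{EHBL} so that the messages entering a node of a tree are independent. Each message is a time in $\{0,1,\dots,\infty\}$, with $\max\emptyset=0$ and $\min\emptyset=\infty$.

A check $c$ sends three times to $v$. Here $u$ ranges over $N(c)\setminus\{v\}$:
\begin{align*}
p_{cv}&=\max\{\tau_{uc}:u\in S\},\\
d_{cv}&=\max\bigl(\{\tau_{uc}:u\in S\}\cup\{\sigma_{uc}:u\notin S\}\bigr).
\end{align*}
The third time, $z_{cv}$, is the first $t$ such that every $u\in S$ has $\tau_{uc}\le t$, with at most one exception, which must have $\eta_{uc}\le t$.

A variable $v$ sends three times to $c$. Here $c'$ ranges over $N(v)\setminus\{c\}$:
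\begin{align*}
\tau_{vc}&=1+\min\{\text{second smallest }p_{c'v},\ \min d_{c'v}\},\\
\eta_{vc}&=1+\min p_{c'v},\qquad \sigma_{vc}=1+\min z_{c'v}.
\end{align*}
A missing second smallest value is $\infty$. The events $\{\text{message}\le t\}$ are determined by induction on $t$. We define $\tau_v$ and $\sigma_v$ by the same formulas using all of $N(v)$.

The times $p$, $d$ and $z$ say when $c$ is pure for $v$, when it has degree one, and when it clears $v$ if $v$ is zero. They satisfy
\[
z\le p\le d,\qquad \sigma\le\eta\le\tau.
\]
On a tree, a message depends only on the subtree behind it. Neither the messages entering $v$ nor those leaving $v$ depend on the value of $v$.

\begin{lemma}\label{lem:mp}
On a locally finite tree, the set of variables that SBB verifies in finitely many iterations is
\[
R=\{v\in S:\tau_v<\infty\}\cup\{v\notin S:\sigma_v<\infty\}.
\]
\end{lemma}
\begin{proof}
Induction on time shows that every element of $R$ is verified. The only step that needs comment is a finite $z_{cv}$ with $v\notin S$ and an exceptional neighbor $u$. Then $c$ and one other check become pure for $u$, so ECN verifies $u$ and ZCN verifies $v$.

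Conversely, we show that $R$ is closed under the rules. Let $u\in R\cap N(c)$. Suppose that its message to $c$ is infinite, meaning $\tau_{uc}$ if $u\in S$ and $\sigma_{uc}$ otherwise. Then $p_{cu}$, respectively $z_{cu}$, is finite. In either case all non-zero neighbors of $c$ lie in $R$. Hence, if $c$ has a non-zero neighbor $v\notin R$, every neighbor of $c$ in $R$ sends it a finite message. An application of DOCN or ECN to $v$ would then give $\tau_v<\infty$, a contradiction.

Now suppose that all non-zero neighbors of $c$ lie in $R$, and let $v$ be a zero neighbor. If they all have $\tau_{uc}<\infty$, then $z_{cv}<\infty$. Otherwise some $u$ has $\tau_{uc}=\infty$, and $p_{cu}<\infty$ shows that it is the only one. Since $u\in R$, either $\eta_{uc}<\infty$, which gives $z_{cv}<\infty$, or $d_{cu}<\infty$, which gives $\sigma_{vc}<\infty$. So $v\in R$. This covers ZCN, of which DOCN for a zero variable is a special case.
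\end{proof}

\section{A Limit for All Sensing Graphs}\label{sec:converse}
Let $G$ be any finite sensing graph. In this section, probabilities are computed on its computation tree (universal cover), carrying an i.i.d.\ signal. A node or an edge of $G$ stands for any of its copies.

\begin{theorem}\label{thm:converse}
For every $G$,
\[
2\alpha\sum_v\Pr[\tau_v<\infty]\le m+O(L^{3/2}\ln^3L)\,e^{-\Lambda}(m+k).
\]
\end{theorem}

The state of a variable after $\ell$ iterations depends only on a neighborhood of depth proportional to $\ell$. By Lemma~\ref{lem:mp}, the left side is therefore asymptotic to $2k$ along a successful locally tree-like sequence. This gives the upper bound on $2-r^*$ in Theorem~\ref{thm:main}.

\subsection{Variables That Use Only One Check}
Say that $c$ is \emph{spent on} $v\in S$ if $p_{cv}<\tau_v<\infty$. A check cannot be spent on two variables $u$ and $v$, since that would give
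\[
\tau_{uc}\le p_{cv}<\tau_v\le\tau_{vc}\le p_{cu}<\tau_u\le\tau_{uc}.
\]
If $v\in S$ and $\tau_v<\infty$, then at least one check is spent on $v$. At least two are spent on it unless, for some $c$, the event
\[
E_{vc}=\{d_{cv}<\infty,\ d_{cv}<p_{c'v}\text{ for all }c'\in N(v)\setminus\{c\}\}
\]
occurs. Consequently,
\begin{equation}\label{eq:count}
2\alpha\sum_v\Pr[\tau_v<\infty]\le m+\alpha\sum_v\sum_{c\in N(v)}\Pr[E_{vc}].
\end{equation}

Fix $v$, and define
\begin{align*}
q_c(t)&=\Pr[p_{cv}\le t],\\
\mu_c(t)&=-\sum_{c'\in N(v)\setminus\{c\}}\ln(1-q_{c'}(t)),\\
\nu_c(t)&=-\sum_{c'\in N(v)\setminus\{c\}}\ln\Pr[z_{c'v}>t],
\end{align*}
with $\mu_c(-1)=0$. By independence,
\begin{equation}\label{eq:single}
\Pr[E_{vc}]=\sum_{t<\infty}\Pr[d_{cv}=t]\,e^{-\mu_c(t)}.
\end{equation}

\subsection{The Cost of Clearing Zeros Early}
For each check $c$, let
\[
R_c(t)=\alpha\sum_{u\in N(c)}\Pr[\tau_{uc}>t].
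\]
For an integer $j\ge1$, let $s_{cj}$ be the first $t$ with $R_c(t)\le j$. We assign to $v$ the cost
\[
K_v=\sum_{c\in N(v)}\ \sum_{j:\,s_{cj}<\infty}j^{-3}\Pr[\tau_{vc}>s_{cj}].
\]
Summing check by check gives
\begin{equation}\label{eq:budget}
\alpha\sum_vK_v\le m\sum_{j\ge1}j^{-2}\le2m.
\end{equation}
The next lemma is the source of the exponent $\sqrt{2L}$.

\begin{lemma}\label{lem:trade}
If $\mu_c(t)\le\Lambda$ and $\nu_c(t)\ge L-\Lambda$, then
\[
e^{-\mu_c(t)}\le O(L\ln^3L)\,e^{-\Lambda}K(c,t),
\]
where
\[
K(c,t)=\sum_{c'\in N(v)\setminus\{c\}}\ \sum_{j:\,s_{c'j}\le t}j^{-3}e^{-\mu_c(s_{c'j}-1)}.
\]
\end{lemma}
\begin{proof}
Consider $c'\in N(v)\setminus\{c\}$. For $u\in N(c')\setminus\{v\}$, put $\pi_u=\alpha\Pr[\tau_{uc'}>t]\le\alpha$. Write
\[
q=q_{c'}(t)=\prod_u(1-\pi_u),\quad \varrho=-\ln q,\quad \omega=-\ln(1-q).
\]
The numbers $\omega$ add up to $\mu_c(t)$. The event $z_{c'v}\le t$ requires that at most one of the independent events with probabilities $\pi_u$ occurs. Call $c'$ \emph{light} if $\varrho\ge2$, and \emph{heavy} otherwise.

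For a light check,
\[
\Pr[z_{c'v}\le t]\le\zeta:=q\Bigl(1+\frac{\varrho}{1-\alpha}\Bigr).
\]
Here $\zeta\le1/2$ and $\zeta^2\le2q$. Thus the contribution of $c'$ to $\nu_c(t)$ is at most
\[
\zeta+\zeta^2\le\omega\Bigl(3+\frac{\varrho}{1-\alpha}\Bigr).
\]

For a heavy check, $r=\sum_u\pi_u$ satisfies $3\alpha\le e^{-\Lambda}\le1-q\le r<2$. We can split the neighbors into two groups, each with sum at least $r/3$. Hence
\[
\Pr[z_{c'v}>t]\ge(1-e^{-r/3})^2\ge\bigl((1-q)/5\bigr)^2.
\]
Since $\omega\ge e^{-2}$, its contribution is at most $2\omega+2\ln5\le26\omega$.

Index the light checks by $i$. Put
\[
M=\sum_i\omega_i,\qquad \bar\varrho=\frac1M\sum_i\omega_i\varrho_i,\qquad H=\mu_c(t)-M.
\]
The two estimates and the hypotheses give
\begin{equation}\label{eq:product}
M\bar\varrho\ge L':=(1-\alpha)(L-27\Lambda).
\end{equation}
In particular, light checks exist.

For the $i$th light check $c_i$, set $j_i=\lceil\varrho_i+\ln L\rceil+1$, so that $j_i\le\varrho_i\ln L$. Let $s_i=s_{c_ij_i}$. At every time $s$, we have $R_{c_i}(s)\le-\ln q_{c_i}(s)+\alpha$. It follows that $s_i\le t$, and that $q_{c_i}(s)\le q_{c_i}(t)/L$ for $s<s_i$.

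Number the light checks so that $s_1\le s_2\le\cdots$, and let $M_i=\omega_1+\dots+\omega_i$. At time $s_i-1$, the light checks numbered $i$ or higher contribute at most $M/L\le1$ to $\mu_c$. Therefore
\[
\mu_c(s_i-1)\le H+M_{i-1}+1.
\]
We keep only the terms $(c_i,j_i)$ of $K(c,t)$ and use $\omega_ie^{\varrho_i}\le2$:
\[
K(c,t)\ge\frac{e^{-H}}{2e\ln^3L}\sum_i\omega_i\,\varrho_i^{-3}e^{\varrho_i-M_{i-1}}.
\]
Now apply Jensen's inequality with weights $\omega_i/M$. The function $\varrho-3\ln\varrho$ is convex, and $\sum_i\omega_iM_{i-1}\le M^2/2$. This yields
\[
e^{\mu_c(t)}K(c,t)\ge\frac{M\bar\varrho^{-3}e^{\bar\varrho+M/2}}{2e\ln^3L}
\ge\frac{L'\bar\varrho^{-4}e^{\bar\varrho+M/2}}{2e\ln^3L}.
\]
By~\eqref{eq:product},
\[
\bar\varrho+M/2\ge\sqrt{2M\bar\varrho}\ge\sqrt{2L'}=\Lambda-O(1).
\]
So $\bar\varrho^{-4}e^{\bar\varrho+M/2}\ge(2\Lambda)^{-4}e^{\Lambda-O(1)}$ when $\bar\varrho\le2\Lambda$. The same bound holds when $\bar\varrho>2\Lambda$, because $x^{-4}e^x$ increases for $x>4$. As $L'/\Lambda^4$ is of order $1/L$, the lemma follows.
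\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}
For each $v$, let $t_v$ be the first time at which $\sum_{c\in N(v)}q_c(t)\ge\Lambda$, with $t_v=\infty$ if there is none. Put $q_c^*=\Pr[p_{cv}<t_v]$, so that $\sum_cq_c^*\le\Lambda$. We divide the terms of~\eqref{eq:single} into four cases.

\emph{Case 1: $t\ge t_v$.} The events $E_{vc}$ are disjoint for different $c$. In this case they imply that at most one check has $p_{cv}\le t_v$. The number of such checks is a sum of independent indicators with mean at least $\Lambda$. By the Chernoff bound, these terms total at most $e\Lambda e^{-\Lambda}$ for each $v$.

\emph{Case 2: $t<t_v$ and $\mu_c(t)>\Lambda$.} Since $d_{cv}\ge p_{cv}$, these terms total at most $\sum_cq_c^*e^{-\Lambda}\le\Lambda e^{-\Lambda}$ for each $v$.

\emph{Case 3: $\nu_c(t)<L-\Lambda$.} Here $\alpha\le e^{-\Lambda}e^{-\nu_c(t)}$. After multiplication by $\alpha$, the terms belonging to the edge $(v,c)$ total at most
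\[
e^{-\Lambda}\Pr[\sigma_{vc}>d_{cv}+1].
\]
We have $d_{cv}\ge\sigma_{uc}$ for every other neighbor $u$ of $c$. So this event makes $\sigma_{vc}$ the strict maximum among the neighbors of $c$. For fixed $c$, these events are disjoint. Case 3 thus contributes at most $e^{-\Lambda}m$ to~\eqref{eq:count}.

\emph{Case 4: all remaining terms.} Lemma~\ref{lem:trade} applies, and $t<t_v$. Fix $c'\ne c$ in $N(v)$ and a finite time $s$. If $d_{cv}\ge s$, and every other check of $v$ has $p\ge s$, then $\tau_{vc'}>s$. Thus
\[
\Pr[d_{cv}\ge s]\,e^{-\mu_c(s-1)}\le\Pr[\tau_{vc'}>s].
\]
We also have
\[
\Pr[s\le d_{cv}<t_v]\le2q_c^*\Pr[d_{cv}\ge s].
\]
This is clear if $q_c^*\ge1/2$ or $s\ge t_v$. Otherwise the left side is at most $q_c^*$, and $\Pr[d_{cv}\ge s]\ge1/2$.

Using both inequalities with $s=s_{c'j}$ gives
\[
\sum_c\sum_{t<t_v}\Pr[d_{cv}=t]K(c,t)\le2\sum_cq_c^*K_v\le2\Lambda K_v.
\]
By Lemma~\ref{lem:trade} and~\eqref{eq:budget}, Case 4 contributes $O(L^{3/2}\ln^3L)e^{-\Lambda}m$ to~\eqref{eq:count}. Adding the four cases proves the theorem.\hfill$\square$

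\section{Sensing Graphs That Reach the Limit}\label{sec:design}
\begin{theorem}\label{thm:design}
For all sufficiently small $\alpha$, there is a successful locally tree-like ensemble with $\lim m/k\le2-L^{-9}e^{-\Lambda}$.
\end{theorem}

The saving is very small, so the construction must waste almost no checks. It has two main classes of variables. Class $A$ produces the saving. Class $B$ supplies non-zero variables that have one pure check and are waiting for a second. Checks that would carry no useful information about $A$ or $B$ are used to recover further classes, called \emph{gates}, at essentially two checks per non-zero element.

\subsection{Building Blocks}
Let $n_0\to\infty$ with everything else fixed. A class of \emph{non-zero mass} $k'$ has $k'n_0/\alpha$ variables, and a family of \emph{mass} $m'$ has $m'n_0$ checks, up to rounding. The family has \emph{weight} $a$ on the class if each possible edge between them is present independently with probability $a/(k'n_0)$. A check then has a Poisson$(a)$ number of non-zero neighbors in the class. A variable has a Poisson$(m'a/k')$ number of checks in the family.

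Our graphs converge locally to a multi-type Galton--Watson tree, as in the usual density evolution argument~\cite{RU}. By Lemma~\ref{lem:mp}, it suffices to show that $\tau_v<\infty$ almost surely on this tree. All probabilities below refer to the tree of the complete construction. A check is now called pure for $v$ if $p_{cv}<\infty$. Let
\[
\phi(\mu)=(1+\mu)e^{-\mu},
\]
the probability that a Poisson$(\mu)$ variable is at most one. Note that $\int_0^\infty\phi=2$.

\begin{lemma}[Completion]\label{lem:finish}
Consider a class of non-zero mass $k'$. Add a family of mass $8\xi k'$, and join each variable of the class to four of its checks at random. Suppose that each variable has two pure checks outside this family with probability at least $1-\xi$. Then all the new checks are almost surely pure for all their neighbors.
\end{lemma}
\begin{proof}
Write $\xi x$, with $x\le1$, for the probability that $\tau=\infty$ on a new edge. A new check fails to be pure with probability at most $x/2$. An infinite message requires two failures among the three other new checks, so $x\le3(x/2)^2$. Hence $x=0$.
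\end{proof}

We use the following form of threshold saturation~\cite[Theorem~1]{YJNP}. Let $g$ be non-negative, strictly increasing and $C^2$ on $[0,1]$. Let $f:[0,g(1)]\to[0,1]$ be non-decreasing and $C^1$. Let $x^*$ be the largest minimizer of
\[
U(x)=xg(x)-\int_0^xg-\int_0^{g(x)}f.
\]
For $1\le j\le J$ and $1\le i\le J+W-1$, put $A_{ji}=1/W$ if $j\le i<j+W$, and $A_{ji}=0$ otherwise. Then, for any $\xi>0$, all large $W$ and all $J$, the recursion
\begin{equation}\label{eq:coupled}
x_i\leftarrow\sum_jA_{ji}\,f\Bigl(\sum_lA_{jl}\,g(x_l)\Bigr),
\end{equation}
started from all ones, converges to a vector with entries at most $x^*+\xi$.

\begin{lemma}[Gate]\label{lem:gate}
Let $\theta,\delta\in(0,1]$, and consider a family of mass $m'$. We can attach to it a new class of non-zero mass $k'=\theta m'/(2+\delta)$, with private checks of mass at most $\delta k'$, such that the following holds.

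Suppose that, with probability at least $\theta$, a check of the family receives finite $\tau$ from all its non-zero neighbors outside the new class. Then every variable of the new class almost surely has two pure private checks. In particular, it sends finite $\tau$ to the family.
\end{lemma}
\begin{proof}
Put $\kappa=2+\delta/2$. Take $g(x)=1-e^{-wx}$ and $f(y)=\phi(\kappa w(1-y))$, where $w$ is large. Then
\[
wU(x)=1-\phi(wx)-\frac1\kappa\int_{\kappa we^{-wx}}^{\kappa w}\phi(\mu)\,d\mu .
\]
For $1\le wx\le\frac12\ln w$, the integral tends to zero uniformly as $w\to\infty$, while $1-\phi(wx)\ge1-\phi(1)>0$. For $wx>\frac12\ln w$, the term $1-\phi(wx)$ tends to $1>2/\kappa$. Since $U(0)=0$, we have $wx^*<1$ for large $w$. Fix such a $w$ with $8\phi(\kappa we^{-2})\le\delta$.

Choose $W$ for $\xi=1/w$, and then $J$ with $(2+\delta)J/(J+W-1)\ge\kappa$. Split the new class equally into $J$ positions and the family equally into $J+W-1$ positions. Give check position $i$ weight $wA_{ji}$ on variable position $j$.

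Let $wx_i$ be the mean number of non-zero gate neighbors sending $\tau=\infty$ to a check at position $i$. Such a check is pure for a gate variable with probability at least $\theta e^{-wx_i}$. Therefore $(x_i)$ is at most its image under~\eqref{eq:coupled}. Monotonicity and threshold saturation give $wx_i\le2$ for all $i$.

Each gate variable thus has a Poisson number of pure checks in the family, with mean at least $\kappa we^{-2}$. Lemma~\ref{lem:finish} supplies the private checks.
\end{proof}

We also use the following result of~\cite{LMSS}. For every erasure probability $p\in(0,1)$ and every $\delta>0$, there is an ensemble with at most $(1+\delta)p$ checks per variable whose edge degree distributions satisfy $p\lambda(1-\rho(1-x))<x$ for $0<x\le1$.

\subsection{The Ensemble}
Set
\[
D=\lceil\Lambda\rceil+3,\quad \epsilon=1/\lceil L^2\rceil,\quad T=2D/\epsilon,\quad \gamma=4\epsilon D.
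\]
Let $\delta$ be the reciprocal of an integer. It will be chosen sufficiently small after $\alpha$ is fixed. Class $A$ has non-zero mass $1$, and class $B$ has non-zero mass $k_B=\epsilon^{-3}$. Define
\[
\psi(\mu)=e^{-\mu}\bigl(1+\mu(1-e^{-\epsilon\phi(\mu)})\bigr).
\]
Then $\psi(0)=1$ and $e^{-\mu}\le\psi(\mu)\le\phi(\mu)$. Differentiation gives $|(\ln\psi)'+1|\le2\epsilon$. The substitution $x=\phi(\mu)$ gives
\begin{equation}\label{eq:psi}
\int_0^\infty\psi=2-\frac{1-e^{-\epsilon}}{\epsilon}.
\end{equation}

We prescribe the decreasing trajectories
\[
x_A(t)=\phi(t),\qquad x_B(t)=\psi(\epsilon t)
\]
on the grid $t=0,\delta,\dots,T$. This grid only indexes the steps of the proof. The decoder runs in its usual way. The checks are as follows.
\begin{enumerate}
\item A \emph{priming} family of mass $k_B/\epsilon$. Each variable of $B$ joins exactly one of its checks at random.
\item For each grid time $t_f<D$, a \emph{helper} family $f$. Its weights on $A$ and $B$ are $a_f=\epsilon/x_A(t_f)$ and $b_f=t_f/x_B(t_f)$.
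\item For each grid time $t_f<T$, a \emph{driver} family $f$, with weights $a_f=0$ and $b_f=\epsilon/x_B(t_f)$.
\item An erasure-code ensemble on $A$, with slack $\delta$, for the erasure probability $p=\alpha(\phi(D)+e^{-2D})$.
\item A completion family on $B$, with $\xi=\phi(2D)$.
\end{enumerate}
For helpers and drivers, put
\[
r_f(t)=a_fx_A(t)+b_fx_B(t),\qquad \theta_f=e^{-r_f(t_f)}.
\]
Each of these families receives its own gate from Lemma~\ref{lem:gate}, with parameter $\theta_f$. The priming family receives a gate with parameter $e^{-\epsilon}$.

It remains to choose the masses $m_f$ of helpers and drivers. Define
\begin{align*}
P_A(t)&=\sum_{f:\,t_f\le t}m_fa_fe^{-r_f(t)},\\
P_B(t)&=\frac1{k_B}\sum_{f:\,t_f\le t}m_fb_fe^{-r_f(t)}.
\end{align*}

\begin{lemma}\label{lem:masses}
The masses can be chosen positive so that
\begin{equation}\label{eq:match}
\begin{aligned}
P_A(t)&=t+\delta &&(t<D),\\
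P_B(t)&=\epsilon(t+\delta) &&(t<T).
\end{aligned}
\end{equation}
Helpers satisfy
\[
(1-\gamma D)\delta\le m_fa_f\theta_f\le\delta,\qquad m_f\le3D\delta/\epsilon .
\]
Drivers satisfy $m_f\le2k_B\delta x_B(t_f)$.
\end{lemma}
\begin{proof}
The function $\ln\phi$ is $1$-Lipschitz and $\ln\psi$ is $2$-Lipschitz. In each step after $t_f$, the value $r_f$ therefore decreases by at most $3\epsilon D\delta$ for a helper and $2\epsilon^2\delta$ for a driver. So
\begin{equation}\label{eq:growth}
e^{-r_f(t+\delta)}\le e^{-r_f(t)}\times
\begin{cases}
1+\gamma\delta&\text{for a helper},\\
1+3\epsilon^2\delta&\text{for a driver}.
\end{cases}
\end{equation}

Choose the masses in order of time. In a step before $D$, the earlier helpers raise $P_A$ by between $0$ and $\gamma D\delta$, where $\gamma D=O(1/L)$. The new helper supplies the rest of the required increment $\delta$. This proves the bounds on $m_fa_f\theta_f$. They imply
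\[
m_f\le\delta(1+t_f)e^\epsilon/\epsilon\le3D\delta/\epsilon .
\]

A helper has $b_f\le2D$, and hence
\[
m_fb_f/k_B\le6D^2\epsilon^2\delta=o(\epsilon\delta).
\]
In one step, the new helper thus raises $P_B$ by $o(\epsilon\delta)$. The at most $D/\delta$ earlier helpers together raise it by at most $\gamma D\cdot6D^2\epsilon^2\delta$. The earlier drivers raise it by at most $3\epsilon^2\delta\cdot2D$. Both amounts are also $o(\epsilon\delta)$.

The new driver must therefore supply an amount in $(0,\epsilon\delta]$. This determines its mass and gives the stated bound.
\end{proof}

\subsection{Success of the Recovery}
Let $\hat P_A$ and $\hat P_B$ be the mean numbers of pure helper and driver checks of a variable in $A$ and $B$. These numbers are Poisson distributed. Let $\hat x_A$ and $\hat x_B$ be the probabilities that such a variable sends $\tau=\infty$ to a helper or driver check. Clearly $\hat x_A\le\phi(\hat P_A)$.

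The hypothesis of Lemma~\ref{lem:gate} holds for the priming family from the outset. A priming check is consequently pure with probability at least $e^{-\epsilon\phi(\hat P_B)}$. For messages from $B$ to helpers and drivers, this gives
\begin{equation}\label{eq:wait}
\hat x_B\le\psi(\hat P_B),\qquad \Pr[\eta=\infty]\le\epsilon e^{-\hat P_B}.
\end{equation}

We prove by induction over the grid that
\begin{equation}\label{eq:induction}
\hat x_A\le x_A(t),\qquad \hat P_B\ge\epsilon t.
\end{equation}
This is trivial at $t=0$. Suppose that it holds at $t<T$. Then $\hat x_B\le x_B(t)$, so Lemma~\ref{lem:gate} applies to every family with $t_f\le t$. A check in such a family is pure with probability at least $e^{-r_f(t)}$. Hence $\hat P_A\ge P_A(t)$ and $\hat P_B\ge P_B(t)$.

By~\eqref{eq:match}, this proves the next step for $B$, and also for $A$ if $t<D$. To continue beyond $D$, we show that the induction up to $D$ already implies $\hat x_A=0$.

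Consider a check of a helper family $f$. Let $r$ and $r_0$ be the mean numbers of its other non-zero neighbors that send $\tau=\infty$ and $\eta=\infty$, respectively. Then
\[
\Pr[z<\infty]=e^{-r}(1+r-r_0).
\]
This expression decreases in each argument on the region $r\ge r_0$. By~\eqref{eq:wait} and~\eqref{eq:induction} at time $t_f$, we have $r\le\epsilon+t_f$ and $r_0\le\epsilon+\epsilon t_f$. Therefore
\[
\Pr[z<\infty]\ge\theta_f(1-\epsilon)t_f .
\]
The number of helper checks that send a finite $z$ to a variable of $A$ is thus Poisson, with mean at least
\begin{align*}
\sum_{f}m_fa_f\theta_f(1-\epsilon)t_f
&\ge(1-\gamma D)(1-\epsilon)\frac{D(D-\delta)}2\\
&=\frac{D^2}2-O(1)\ \ge\ L+2D.
\end{align*}
The last inequality uses $D^2/2-2D\ge L+\Lambda-3/2$.

So the helpers fail to verify a zero variable of $A$ with probability at most $\alpha e^{-2D}$. Since $\hat P_A\ge D$, they fail to verify a non-zero one with probability at most $\phi(D)$. Their overall failure probability is at most $p$.

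Let $x$ be the probability that a variable of $A$ sends an infinite message to an erasure-code check, using $\tau$ for non-zero variables and $\sigma$ for zero ones. The $d$-messages give $x\le p\lambda(1-\rho(1-x))$. Thus $x=0$, every erasure-code check sends a finite $d$, and $\hat x_A=0$.

The induction now continues to $T$, where $\hat P_B\ge2D$. Lemma~\ref{lem:finish} completes class $B$. Class $A$ and all gates are verified as well, so the ensemble is successful.

\subsection{Number of Measurements}
A family of mass $m'$ with gate parameter $\theta$ has a gate of non-zero mass $k'=\theta m'/(2+\delta)$. We charge the part $\theta m'$ of the family, and the gate's private checks, to that gate. This charge is at most $(2+2\delta)k'$. The remaining mass is $m'(1-\theta)$.

For the priming family, the remaining mass is
\begin{equation}\label{eq:prime}
k_B(1-e^{-\epsilon})/\epsilon .
\end{equation}
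For a helper or a driver, we use
\[
1-\theta_f\le\bigl(e^{-r_f(T)}-e^{-r_f(t_f)}\bigr)+r_f(T).
\]
Telescope the difference over the grid and apply~\eqref{eq:growth}. With $\Delta x(t)=x(t)-x(t+\delta)$, we obtain
\begin{multline}\label{eq:area}
\sum_fm_f(1-\theta_f)\le\sum_fm_fr_f(T)\\
+(1+\gamma\delta)\sum_{t<T}\bigl[P_A(t)\Delta x_A(t)+k_BP_B(t)\Delta x_B(t)\bigr].
\end{multline}

Lemma~\ref{lem:masses} gives $\sum_fm_fa_f\le De^{D+1}$ and $\sum_fm_fb_f=O(k_BD)$. The first term of~\eqref{eq:area} is therefore at most
\[
De^{D+1}\phi(T)+O(k_BD)\phi(2D)=o(e^{-D}).
\]

Now let $\delta\to0$ with $\alpha$ fixed. By~\eqref{eq:match}, the sum involving $B$ tends to
\[
k_B\int_0^{2D}\mu\,(-\psi'(\mu))\,d\mu\le k_B\int_0^\infty\psi .
\]
By~\eqref{eq:psi}, this and~\eqref{eq:prime} together are at most $2k_B$.

For $t\ge D$, \eqref{eq:growth} gives $P_A(t)\le De^{\gamma(t-D+\delta)}$. The upper limit of the sum involving $A$ is thus at most
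\begin{multline*}
\int_0^Dt^2e^{-t}dt+\int_D^\infty De^{\gamma(t-D)}te^{-t}dt\\
=2-\bigl(D+2-O(\gamma D^2)\bigr)e^{-D},
\end{multline*}
where $\gamma D^2=o(1)$.

The erasure code has mass at most
\[
(1+\delta)\bigl((D+1)e^{-D}+e^{-2D}\bigr).
\]
The completion family on $B$ has mass $8k_B\phi(2D)=o(e^{-D})$. In the limit $\delta\to0$, the checks not charged to gates therefore have total mass at most
\[
2+2k_B-(1-o(1))e^{-D}.
\]

Finally, Lemma~\ref{lem:masses} and~\eqref{eq:psi} bound the total mass of all gated families by $O(k_B/\epsilon)=O(L^8)$, uniformly in $\delta$. The total non-zero mass is hence $O(L^8)$, and the gates exceed two checks per non-zero element by a mass of $O(\delta L^8)$. For sufficiently small $\delta$,
\[
2-\lim\frac mk\ \ge\ \frac{e^{-D}/2}{O(L^8)}\ \ge\ L^{-9}e^{-\Lambda}.
\]
This proves Theorem~\ref{thm:design}, and with it Theorem~\ref{thm:main}.\hfill$\square$

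\section{Concluding Remarks}
For every small density, some sensing graphs let SBB work with fewer than two measurements per non-zero element, and Theorem~\ref{thm:main} gives the best margin up to a power of $\ln(1/\alpha)$. The gain in Section~\ref{sec:design} comes from the exceptional neighbor allowed in $z_{cv}$. It describes a variable that is verified with the help of a check and immediately reports back to that same check, which is the step that message-based processing forbids.

We have not optimized the powers of $L$, and the construction is not intended for practical lengths. Theorem~\ref{thm:converse} is uniform in the degrees, the number of node types and the number of iterations, but it is a statement about computation trees. It does not cover graphs with many short cycles, or iterations that reach beyond the tree-like neighborhoods. Whether a larger saving is possible in those settings remains open.

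\end{document}
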